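# The edge threshold for trek separation in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trek separation theorem of Sullivant, Talaska and Draisma decides which minors of the covariance matrix vanish on the Gaussian model of a mixed graph. We determine how sparse a graph must be to guarantee that some minor does. The least number of edges in an acyclic mixed graph on $m$ vertices with no vanishing minor is $(\frac14+o(1))\,m(\log m/\log\log m)^2$, whereas $2m$ edges can remove every conditional independence. The bound is attained by bow-free graphs. For every $r$, we also find the number of edges needed to avoid vanishing minors of order at most $r$, up to a constant factor in general and asymptotically in two ranges. The proofs combine a Hall-type form of trek separation, a covering argument averaged over scales, and expander graphs.

## 1. Introduction

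A sparse graphical model has few parameters, so its covariance matrix satisfies many polynomial equations. The best understood of these say that a minor is zero. Sullivant, Talaska and Draisma [13] proved that all such equations are explained by trek separation ($t$-separation). Their theorem tells us whether a given minor vanishes. It leaves open whether a given class of graphs has any vanishing minors to find.

For directed acyclic graphs and undirected graphs, one missing edge already produces a conditional independence. Mixed graphs behave differently. The Verma graph on four vertices has a constraint but no vanishing minor [5, Example 12.1], and there are mixed graphs with fewer than $2m$ edges on $m$ vertices that imply no conditional independence. We show that $t$-separation is guaranteed to give a constraint up to
$$\Big(\frac14+o(1)\Big)\,m\Big(\frac{\log m}{\log\log m}\Big)^2$$
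edges, and no further. So it reaches strictly beyond conditional independence, but there are models of nearly linear dimension on which every submatrix generically has full rank.

The order of a minor matters for testing, and we determine this trade-off too. With $d$ directed and bidirected edges per vertex, there is a vanishing minor of order about $d^2/4$ as long as $d$ is below a small multiple of $\log m/\log\log m$. For larger $d$, the order that can be guaranteed grows exponentially with $d$.

Earlier work on the scope of $t$-separation has found graphs whose vanishing ideals are generated by minors [7], and has described constraints that are not minors [6, 11]. We know of no earlier bounds for the extremal problem. The closest results come from complexity theory. A graph has no vanishing minor when its treks form a superconcentrator, and superconcentrators can have linear size [14]. That construction does not apply here, because it uses internal vertices and all of our vertices are observed. The growth rate $m(\log m/\log\log m)^2$ was found, up to constants, by Gál, Hansen, Koucký, Pudlák and Viola [8] for depth-two circuits that encode good codes. A related bound for matching with overhead appears in [1, Theorem 2.7]. From these papers and the disperser bounds of Radhakrishnan and Ta-Shma [12] we take two ideas: trapping neighborhoods in a random set, and treating many scales separately. The reduction from covariance matrices, the acyclic construction and the leading constant are new.

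Section 2 contains the definitions and results, first for all minors and then for minors of bounded order. It ends with a combinatorial criterion for the existence of a vanishing minor. Section 3 contains the proofs, and Section 4 lists some remaining questions.

## 2. Sparse graphs and vanishing minors

We write $[m]=\{1,\dots,m\}$. The symbol $\log$ denotes the logarithm to base 2, and asymptotic statements refer to $m\to\infty$.

### 2.1. Mixed graphs

We use the mixed graphs of [13, Section 2.3]. The vertex set $[m]$ is split into an initial segment $U$ and its complement $W$. Undirected edges lie inside $U$, bidirected edges lie inside $W$, and every directed edge $i\to j$ has $i<j$. A pair of vertices may carry both a directed edge and an edge of another type, and these count as two edges. The model consists of the matrices
$$\Sigma=\Lambda^{-\top}\Omega\Lambda^{-1},\qquad \Omega=\begin{pmatrix}K^{-1}&0\\0&\Phi\end{pmatrix}.\tag{1}$$
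Here $\Lambda$ is upper triangular with unit diagonal, and $K$ and $\Phi$ are positive definite matrices indexed by $U$ and $W$. Off the diagonal, $\Lambda$, $K$ and $\Phi$ are supported on the directed, undirected and bidirected edges, respectively.

A *path diagram* is a mixed graph with $U=\varnothing$. It is *bow-free* if no pair of vertices carries two edges. Vertices joined by a bidirected edge are *siblings*. For a set $S$, let $\operatorname{pa}(S)$ be the set of all parents of its vertices, and put
$$\operatorname{fa}(S)=S\cup\operatorname{pa}(S),\qquad \partial S=\operatorname{pa}(S)\setminus S.$$
A sibling of $S$ is a sibling of some vertex in $S$. Let $\delta(v)$ be the number of edges joining $v$ to smaller vertices, so that the graph has $\sum_v\delta(v)$ edges.

**Definition 2.1.** A *vanishing minor of order $r$* of $G$ is a determinant $\det\Sigma_{A,B}$, with $\#A=\#B=r$, that is zero on the whole model. The sets $A$ and $B$ may overlap.

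In a path diagram, a *trek* from $i$ to $j$ is a pair of directed paths, possibly without edges, that end at $i$ and $j$ and whose sources are equal or siblings. The pair $(C_A,C_B)$ *$t$-separates* $A$ from $B$ if each trek from $A$ to $B$ meets $C_A$ in its first path or $C_B$ in its second.

**Theorem 2.2** (Trek separation [13, Theorem 2.17 and Lemma 3.10]). *In a path diagram, $\Sigma_{A,B}$ has rank at most $s$ on the whole model if and only if some pair $(C_A,C_B)$ with $\#C_A+\#C_B\le s$ $t$-separates $A$ from $B$.*

With undirected edges, the theorem holds with a third separating set. In all cases, a graph has a vanishing minor exactly when $t$-separation gives some rank bound below $\min(\#A,\#B)$.

**Example 2.3** (A star of bows). Take the edges $1\to v$ and $1\leftrightarrow v$ for all $v\ge2$. Two leaves $i,j$ are connected by $i\leftarrow1\to j$ if we do not condition on vertex 1, and by $i\leftrightarrow1\leftrightarrow j$ if we do. So these $2m-2$ edges imply no conditional independence. However, for $m\ge5$ the pair $(\{1\},\{1\})$ $t$-separates $\{1,2,3\}$ from $\{1,4,5\}$, which gives a vanishing minor of order 3.

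Our main theorem says how many edges it takes to remove all vanishing minors.

**Theorem 2.4** (Edge threshold for trek separation). *The least number of edges in a mixed graph on $m$ vertices with no vanishing minor is*
$$\Big(\frac14+o(1)\Big)\,m\Big(\frac{\log m}{\log\log m}\Big)^2 .$$
*The same formula holds for bow-free path diagrams.*

Bow-free path diagrams are generically identifiable [3], so the examples do not depend on redundant parameters. They also have constraints that involve only $O(\log^4m)$ variables, by the following count. None of these constraints is a minor.

**Proposition 2.5.** *Let $d\ge1$ be an integer and let $m\ge16d$. For every path diagram with at most $dm$ edges, some nonzero polynomial in the covariances of at most $8d(d+1)$ variables vanishes on the model.*

*Proof.* Let $T=[4d]$. At least half of the vertices have $\delta(v)\le2d$, so we can choose a set $Z$ of $4d$ such vertices outside $T$. The identity $\Sigma\Lambda=\Lambda^{-\top}\Omega$ gives
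$$\Sigma_{T,Z}\Lambda_{Z,Z}=(\Lambda_{T,T})^{-\top}\Omega_{T,Z}-\Sigma_{T,\partial Z}\Lambda_{\partial Z,Z}.$$
Hence the $16d^2$ entries of $\Sigma_{T,Z}$ are polynomials in the entries of $\Sigma_{T,\partial Z}$ and at most $\binom{4d}2+8d^2<16d^2$ parameters. The distinct entries of $\Sigma_{T,\operatorname{fa}(Z)}$ are therefore algebraically dependent. ∎

Acyclicity is essential in Theorem 2.4. Formula (1) also defines a model when directed cycles are present, with $\Lambda$ invertible instead of triangular, and Theorem 2.2 remains true [4].

**Proposition 2.6.** *If directed cycles are allowed, then for every $m$ there is a graph on $m$ vertices with at most $48m$ directed and bidirected edges and no vanishing minor.*

### 2.2. Minors of bounded order

Let $f(m,r)$ be the least number of edges in a path diagram on $m$ vertices with no vanishing minor of order at most $r$.

**Theorem 2.7** (Edges versus order). *Put $r_0=(\log m/(5\log\log m))^2$.*

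1. *Uniformly for $2\le r\le r_0$,*
$$f(m,r)=\big(2\sqrt r+O(1)\big)\,m.$$
2. *Uniformly for $r_0\le r\le m$,*
$$f(m,r)=\Theta\Big(\frac{m\log m\,\log r}{(\log\log m)^2}\Big).$$
3. *If $r\le m$ and $\log r/\log\log m\to\infty$, then*
$$f(m,r)=(1+o(1))\,\frac{m\,\log r\,\log(m^2/r)}{(\log\log m+\log\log r)^2}.$$

### 2.3. Deficient pairs

To show that a graph has no vanishing minor, we must rule out all choices of $A$, $B$, $C_A$ and $C_B$. Two sets are enough to describe them.

**Definition 2.8.** A *deficient pair* in a path diagram consists of disjoint nonempty sets $Y,Z$, with no bidirected edge between them, such that
$$\#\partial Y<\#Z\qquad\text{and}\qquad\#\partial Z<\#Y.$$

**Proposition 2.9.** *A path diagram has a vanishing minor of order at most $r$ if and only if it has a deficient pair with $\#Y+\#Z\le r+1$.*

In Example 2.3, the sets $\{2,3\}$ and $\{4,5\}$ form a deficient pair.

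For given $A$ and $B$, the criterion in Theorem 2.2 is a maximum flow problem. Searching over $A$ and $B$ is hard, as it is for superconcentrators [2].

**Corollary 2.10.** *Deciding whether a path diagram has a vanishing minor is NP-complete.*

*Proof.* A deficient pair is a certificate. It is NP-complete to decide whether a bipartite graph $H$ contains a complete bipartite subgraph with $k$ vertices on each side [9, GT24]. Add $k-1$ new vertices and make them parents of every vertex of $H$. Put a bidirected edge on every pair of vertices that is not an edge of $H$, and delete the edges of $H$. The deficient pairs are then the complete bipartite subgraphs of $H$ with at least $k$ vertices on each side. ∎

## 3. Proofs

From Section 3.2 on, $m$ is sufficiently large, $E$ is the number of edges, and
$$L=\log m,\qquad \ell=\log L,\qquad R=\log r.$$

### 3.1. Proofs of Propositions 2.9 and 2.6 (deficient pairs)

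Parents precede their children. Therefore,
$$\text{if $S'$ consists of the smallest $\#S'$ elements of $S$, then }\partial S'\subseteq\partial S.\tag{2}$$

*Proof of Proposition 2.9.* Let $(Y,Z)$ be deficient. A directed path that ends in $\operatorname{fa}(Y)$ and avoids $\partial Y$ lies in $Y$, and similarly for $Z$. So $(\partial Y,\partial Z)$ $t$-separates $\operatorname{fa}(Y)$ from $\operatorname{fa}(Z)$. Both of these sets have more than $c=\#\partial Y+\#\partial Z$ elements. By Theorem 2.2, a minor of order $c+1\le\#Y+\#Z-1$ vanishes.

Conversely, suppose that $\det\Sigma_{A,B}$ is a vanishing minor of order $s\le r$. Take a $t$-separating pair with $\#C_A+\#C_B<s$. Let $Y$ be the set of vertices having a directed path to $A$ that avoids $C_A$. Define $Z$ in the same way from $B$ and $C_B$. By $t$-separation, $Y$ and $Z$ are disjoint and no bidirected edge joins them. Moreover,
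$$\partial Y\subseteq C_A,\qquad\partial Z\subseteq C_B,\qquad \#Y\ge s-\#C_A>\#C_B,\qquad\#Z>\#C_A.$$
Thus $(Y,Z)$ is deficient. By (2), it stays deficient if we keep only the smallest $\#C_B+1$ elements of $Y$ and the smallest $\#C_A+1$ elements of $Z$. ∎

Our expanders come from the following theorem.

**Theorem 3.1** (Marcus, Spielman and Srivastava [10]). *For every $n$ and every $D\ge3$, there is a $D$-regular bipartite multigraph with $n$ vertices on each side whose biadjacency matrix has all singular values but the first at most $2\sqrt{D-1}$.*

Take $D=4a$. Consider two sets on opposite sides, of densities $\xi$ and $\eta$, with no edge between them. Splitting their indicator vectors into constant and mean-zero parts gives $D\xi\eta\le2\sqrt{D\xi(1-\xi)\eta(1-\eta)}$. Hence
$$a\,\xi\eta\le(1-\xi)(1-\eta).\tag{3}$$

*Proof of Proposition 2.6.* Use Theorem 3.1 with $D=16$, labeling both sides by $[m]$. For each edge with distinct labels $i,j$, include $i\to j$, $j\to i$ and $i\leftrightarrow j$.

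The proof above used acyclicity only in (2). So a vanishing minor gives a deficient pair, say with $\#Z\le\#Y$. Parents and siblings coincide, so $Z'=[m]\setminus\operatorname{fa}(Y)$ contains $Z$. Hence $c=\#\partial Y<\min(\#Y,\#Z')$. Now (3) gives the contradiction
$$4\,\#Y\,\#Z'\le(\#Z'+c)(\#Y+c)<4\,\#Y\,\#Z'.\qquad∎$$

### 3.2. Proof of Theorem 2.7(1) (small minors)

All of our lower bounds use minors whose rows form an initial segment. Let $N[Z]$ denote $Z$ together with its neighbors along undirected edges.

**Lemma 3.2.** *Let $G$ be a mixed graph, let $t\ge1$, and let $Z$ be a nonempty set of vertices larger than $t$. Then $G$ has a vanishing minor of order $t$ in each of the following cases.*

1. *$Z\subseteq W$, $\#\operatorname{fa}(Z)\le t$, and $Z$ has fewer than $\#Z$ siblings in $[t]$.*
2. *$W=\varnothing$, and some set $C$ with $\#C<\#Z$ satisfies $\#\operatorname{fa}(N[Z]\setminus C)\le t$.*

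*Proof.* Put $S=Z$ in the first case and $S=N[Z]\setminus C$ in the second. We claim that for every choice of parameters there is a vector $z\ne0$, supported on $S$, such that $\Omega z$ is zero on $[t]$.

In the first case this holds because $\Omega_{[t],Z}$ has fewer than $\#Z$ nonzero rows. In the second, choose $w\ne0$ supported on $Z$ such that $Kw$ is zero on $C$, and put $z=Kw$. Then $\Omega z=w$.

Fix a $t$-element set $B\supseteq\operatorname{fa}(S)$. The vector $\Lambda z$ is nonzero and supported on $B$. Since $\Lambda^{-\top}$ is lower triangular, $\Sigma\Lambda z=\Lambda^{-\top}\Omega z$ is zero on $[t]$. Thus $\Sigma_{[t],B}$ is always singular. ∎

*Proof of Theorem 2.7(1).* For the lower bound, suppose that no minor of order at most $r$ vanishes. Put $D=\lfloor2\sqrt r\rfloor-2$, and call $v$ *light* if $v>r$ and $\delta(v)\le D$. If $b+1$ light vertices had the same $b$-element set of siblings in $[r]$, they would form a set $Z$ with
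$$\#\operatorname{fa}(Z)\le(b+1)(D-b+1)\le(D+2)^2/4\le r,$$
contrary to Lemma 3.2(1). So there are at most $D(r+1)^D\le(r+1)^{2\sqrt r}\le m^{4/5}$ light vertices. It follows that
$$E\ge(m-r-m^{4/5})(D+1)\ge(2\sqrt r-2-o(1))\,m.$$

For the upper bound, put $b=\lceil\sqrt r\rceil$, $a=b+4$ and $h=\lfloor\sqrt m\rfloor$. Join every two vertices of $[h]$ by both a directed and a bidirected edge. Give every $v>h$ the sibling set $[b]$, and choose its parents by $a$ independent uniform draws from $[h]$. This uses at most $(2\sqrt r+7)m$ edges.

If $k$ given vertices outside $[h]$ have at most $bk$ parents, then at least $4k$ of their $ak$ draws repeat an earlier draw. This has probability at most
$$\binom{ak}{4k}(ak/h)^{4k}\le(a^2k/h)^{4k}.$$
Since $m(a^2r/h)^4\to0$, a union bound lets us assume that $\#\partial S>b\,\#S$ for every nonempty set $S$ outside $[h]$ with $\#S\le r$.

Suppose that $(Y,Z)$ is deficient and $\#Y+\#Z\le r+1$. The two sets cannot both meet $[h]$, so assume that $Z$ misses it. Then $\#Y>b\,\#Z$. The same inequality with $Y$ and $Z$ exchanged cannot also hold, so $Y$ meets $[h]$. But $Y$ avoids the siblings $[b]$ of $Z$, and therefore $[b]\subseteq\partial Y$. This gives $\#Z>b$ and $\#Y>b^2\ge r$, a contradiction. Proposition 2.9 completes the proof. ∎

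### 3.3. Lower bounds for large minors

Lemma 3.2 forces every $k$ typical vertices to have at least $k$ neighbors in a certain set that is only polylogarithmically larger than $k$. The next lemma measures the cost of this at one scale. For $Q>1$, let $\psi_Q(y)=y$ when $0\le y\le\log Q$, and let $\psi_Q(y)=0$ otherwise. For every $x>0$,
$$\int_{\mathbb R}\psi_Q(\log x-u)\,du=\tfrac12(\log Q)^2.\tag{4}$$

**Lemma 3.3.** *Let $2\le Q\le L^3$ and $u\ge2\ell$, and put $\theta=2^u$ and $k=\lceil\ell^2\theta\rceil$. Let $I$ be a set of at least $m/2$ vertices. For each $v\in I$, let $N_v$ be a set of at most $\ell L^2$ positive integers. Suppose that for every $k$-element set $Z\subseteq I$, the union $\bigcup_{v\in Z}N_v$ has at least $k$ elements in $[1,Q\theta]$. Then*
$$\sum_{v\in I}\sum_{x\in N_v}\psi_Q(\log x-u)\ \ge\ \#I\cdot(L-\ell-u).$$

*Proof.* Form a random set $C$ by including each positive integer $x\le Q\theta$ independently with probability $\min(1,\theta/x)$. Call $v$ *covered* if $N_v\cap[1,Q\theta]\subseteq C$. This has probability $2^{-s_v}$, where $s_v=\sum_{x\in N_v}\psi_Q(\log x-u)$.

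Given that $v$ is covered, the expected size of $C$ is at most $\theta(1+\ln Q)+\ell L^2\le k/2$. So $\#C<k$ with conditional probability at least $1/2$. Whenever $\#C<k$, the hypothesis shows that fewer than $k$ vertices are covered. Writing $\bar s$ for the mean of the $s_v$, we obtain by convexity
$$k\ge\frac12\sum_{v\in I}2^{-s_v}\ge\frac m4\,2^{-\bar s}.$$
Since $4k\le L\theta$, it follows that $\bar s\ge L-\ell-u$. ∎

**Proposition 3.4.** *Let $6\ell\le R\le L$. If a mixed graph with $\#U\le m/L$ has no vanishing minor of order at most $r$, then, uniformly in $r$,*
$$E\ge(1-o(1))\,\frac{m(R-6\ell)(2L-R)}{\log^2(RL)}.$$

*Proof.* We may assume that $E\le mRL$. Let $I$ consist of the vertices $v>m/L$ with $\delta(v)\le\ell RL$. Then $I\subseteq W$ and $\#I=(1-o(1))m$. Let $N_v$ be the set of siblings of $v$ in $[1,m/L]$, and put $Q=\ell^4RL$.

Take $u\in[2\ell,R-4\ell]$, define $\theta$ and $k$ as in Lemma 3.3, and put $t=\lfloor Q\theta\rfloor$. Then $t\le r/L$. Every $k$-element set $Z\subseteq I$ has $\#\operatorname{fa}(Z)\le k(\ell RL+1)\le t$. By Lemma 3.2(1), it has at least $k$ siblings in $[t]$. So Lemma 3.3 applies.

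Distinct pairs $(v,x)$ with $v\in I$ and $x\in N_v$ are distinct edges. Integrating over $u$ and using (4) gives
$$\tfrac12E(\log Q)^2\ge\#I\int_{2\ell}^{R-4\ell}(L-\ell-u)\,du=\tfrac12\#I\,(R-6\ell)(2L-R).$$
Finally, $\log Q=(1+o(1))\log(RL)$. ∎

For undirected edges we rank the vertices by their numbers of parents. The hypothesis of Lemma 3.3 then holds at most scales, which is enough to give the same constant.

**Proposition 3.5.** *If a mixed graph with $W=\varnothing$ has no vanishing minor, then $E\ge(\frac14-o(1))\,mL^2/\ell^2$.*

*Proof.* We may assume that $E\le mL^2$. List the vertices as $c_1,\dots,c_m$ so that $p_x=\#\operatorname{fa}(\{c_x\})$ is nonincreasing, and put $g_x=\#N[\{c_x\}]$. Then $\sum p_x\le2mL^2$ and $\sum g_x\le3mL^2$. For $j\ge1$, define
$$\tau_j=\sum_{x\ge2^j}p_xg_x.$$

We first bound $\tau_j$ for most $j$. Let $F_i$ and $D_i$ be the sums of $p_x$ and of $g_x$ over $2^i\le x<2^{i+1}$. By monotonicity, $p_x\le2^{1-i}F_{i-1}$ for $x\ge2^i$ and $i\ge1$. Thus $\tau_j\le\sum_{i\ge j}2^{1-i}F_{i-1}D_i$. Subadditivity of the square root and the Cauchy–Schwarz inequality give
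$$\sum_{j\ge1}\sqrt{2^j\tau_j}\le\frac{\sqrt2}{1-2^{-1/2}}\sum_{i\ge1}\sqrt{F_{i-1}D_i}\le12\,mL^2.$$
Call $j$ *good* if $2^j\tau_j\le(\ell mL)^2$. At most $12L/\ell$ values of $j$ are not good.

Put $Q=\ell^7L^2$ and $t=\lfloor m/\ell\rfloor$. Let $I^*=\{c_x:x>m/L\}$, and for $v\in I^*$ let
$$N_v=\{x\le m/L:c_x\in N[\{v\}]\}.$$
Take $u\in[2\ell,L-4\ell]$ such that $j=\lfloor u+\log Q\rfloor$ is good, and define $\theta$ and $k$ as in Lemma 3.3. Then $Q\theta/2<2^j\le Q\theta\le m/L$.

Let $w_v$ be the sum of $p_x$ over all $x\ge2^j$ with $c_x\in N[\{v\}]$, so that $\sum_vw_v=\tau_j$. Let $I$ consist of the vertices $v\in I^*$ that satisfy
$$v>t,\qquad\#N[\{v\}]\le\ell L^2,\qquad w_v\le\ell^3mL^2/2^j.$$
By Markov's inequality, $\#I\ge(1-6/\ell)m$.

For a $k$-element set $Z\subseteq I$, put $C=\{c_x\in N[Z]:x\le Q\theta\}$. Then
$$\#\operatorname{fa}(N[Z]\setminus C)\le\sum_{v\in Z}w_v\le2\ell^2\theta\cdot\frac{2\ell^3mL^2}{Q\theta}=\frac{4m}{\ell^2}\le t.$$
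Lemma 3.2(2) forces $\#C\ge k$. So Lemma 3.3 applies to $I$, and hence
$$\sum_{v\in I^*}\sum_{x\in N_v}\psi_Q(\log x-u)\ge(1-6/\ell)\,m\,(L-\ell-u).$$

This holds for all $u\in[2\ell,L-4\ell]$ outside a set of measure at most $12L/\ell$. The pairs $(v,x)$ in the sum correspond to distinct undirected edges. Integration therefore gives $\frac12E(\log Q)^2\ge(\frac12-o(1))mL^2$. Since $\log Q=(2+o(1))\ell$, the result follows. ∎

### 3.4. A matching construction

**Proposition 3.6.** *Uniformly for $r_0\le r\le m$, there is a bow-free path diagram on $[m]$ with no vanishing minor of order at most $r$ and with*
$$E\le(1+o(1))\,\frac{mR(2L-R)}{\log^2(RL)}.$$

The directed edges will force one set of a deficient pair to contain almost all early vertices. The bidirected edges will give the other set too many early siblings for this to be possible. We build a graph on the positive integers and then restrict it to $[m]$. The restriction does not change the parents of any remaining vertex.

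Put
$$\alpha=\lceil\log(RL/\ell^3)\rceil,\qquad a=2^\alpha,\qquad n_i=2^{15+i}a\quad(i\ge0).$$
For large $m$ we have $\alpha\ge13$. Split the positive integers into consecutive *blocks* $V_0,V_1,\dots$ with $\#V_i=n_i$. We often use the fact that the blocks of size less than $x$ have fewer than $2x$ vertices in total.

**Directed edges.** For each $i$, take a $4a$-regular graph from Theorem 3.1 with $n_{i+1}$ vertices on each side. Identify one side with $V_{i+1}$ and map the other two-to-one onto $V_i$. Direct all edges toward $V_{i+1}$ and discard repetitions. Every vertex has at most $4a$ parents, and (3) holds for subsets of consecutive blocks with no directed edge between them.

Apply (3) to $S\cap V_{i+1}$ and $V_i\setminus\operatorname{pa}(S)$, for a finite set $S$. It shows that $\operatorname{pa}(S)\cap V_i$ has size at least $n_i/2$ or at least $\frac a4\#(S\cap V_{i+1})$. Consequently, for every $j\ge0$,
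$$\#\operatorname{pa}(S)\ge\min\Big\{\frac{n_j}2,\ \frac a4\sum_{i>j}\#(S\cap V_i)\Big\}.\tag{5}$$

**Lemma 3.7.** *Let $Y$ be a finite set disjoint from $V_0$, and let $k$ be an integer with $\#\partial Y<k\le\#Y$. Then:*

1. *$k>n_0/4$;*
2. *$Y$ has density at least $1/32$ in some block of size less than $8k$;*
3. *every block of size less than $\frac18\min\{\#Y,ak/128\}$ has at most $2k$ vertices outside $Y$.*

*Proof.* For an integer $s$ with $k\le s\le\#Y$, let $S$ consist of the smallest $s$ elements of $Y$. By (2), $\#\operatorname{pa}(S)<2s$. So (5) with $j=0$ gives $n_0<4s$.

Let $J$ be least with $n_J\ge4s$. Then $n_J<8s$. By (5), fewer than $8s/a\le s/4$ elements of $S$ lie after $V_J$. Fewer than $s/4$ lie in blocks of size less than $s/8$. The remaining blocks have fewer than $16s$ vertices and contain at least $s/2$ elements of $S$. Thus
$$Y\text{ has density at least }1/32\text{ in a block }V_j\text{ with }s/8\le n_j<8s.\tag{6}$$
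Taking $s=k$ proves the first two claims.

For the third, take $s=\min\{\#Y,ak/128\}$ and $j$ as in (6), and put $h_i=\#(V_i\setminus Y)$. A vertex outside $Y$ belongs to $\partial Y$ or is not a parent of $Y$. So if $Y$ has density at least $1/32$ in $V_{i+1}$, then (3) gives
$$h_i\le k+16h_{i+1}/a.$$
Since $h_j<8s\le ak/16$, we get $h_{j-1}\le2k$.

Now suppose that $h_{i+1}\le2k$. If $n_i\le2k$, then $h_i\le2k$ trivially. Otherwise $Y$ has density more than $1/2$ in $V_{i+1}$, and the last display again gives $h_i\le2k$. By downward induction, $h_i\le2k$ for all $i<j$. This includes every block of size less than $s/8$. ∎

**Bidirected edges.** First make each vertex of $V_0\cup V_1$ a sibling of every other vertex that is neither its parent nor its child.

Call $V_i$ a *target* if $n_i<8r$. For each target, put
$$\rho_i=2^{24}\alpha+\Big\lceil\frac{2\log(am/n_i)}{(\alpha-12)^2}\Big\rceil .$$
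Every vertex $v$ in $V_i$ or a later block draws $\rho_i$ vertices uniformly from $V_i$, with all draws independent. It becomes a sibling of each vertex drawn, other than itself and its parents. The resulting graph is bow-free.

**Lemma 3.8.** *With positive probability, all of the following hold. Here $k$ ranges over the integers with $n_0/4<k\le r$, and $k'=\lceil k/3\rceil$.*

1. *If $V_i$ is a target and $j\ge i$, then any disjoint sets $T\subseteq V_i$ and $S\subseteq V_j$ of density at least $2^{-12}$ are joined by a bidirected edge.*
2. *Every set of $k'$ vertices from blocks with sizes in $[2^9k,ak)$ has more than $2k$ siblings in the block whose size lies in $[4k,8k)$.*
3. *If $k\le128r/a$, then every set of $k'$ vertices of $[m]$ from blocks of size at least $ak$ has more than $2k$ siblings in some block of size less than $2^{-10}ak$.*

*Proof.* In (1), a vertex of $S$ has at most $4a\le2^{-13}n_i$ parents. So each of its draws from $V_i$ produces an edge to $T$ with probability at least $2^{-13}$. A given pair fails with probability at most $\exp(-2^{-25}\rho_in_j)\le e^{-4n_j}$. For fixed $j$ there are at most $(j+1)4^{n_j}\le8^{n_j}$ pairs. The total failure probability is at most $\sum_j2^{-n_j}$.

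For (2) and (3), let $V_i$ be a target with $q_i=n_i/(2k)\ge2$. Fix $k'$ vertices that lie at least two blocks after $V_i$. All of their draws from $V_i$ produce edges. The probability that they have at most $2k$ siblings in $V_i$ is therefore at most
$$\binom{n_i}{2k}q_i^{-\rho_ik'}\le(eq_i)^{2k}q_i^{-\rho_ik'}\le q_i^{(15-\rho_i)k'}.\tag{7}$$

In (2) there are at most $\binom{2ak}{k'}\le(6ea)^{k'}$ sets. By (7), the failure probability for a given $k$ is at most $2^{-k'}$.

In (3) we use the $\alpha-12$ blocks with $4k\le n_i<2^{-10}ak$. They are targets, and they satisfy
$$\sum_i\log q_i\ge1+2+\dots+(\alpha-12)\ge\frac{(\alpha-12)^2}2,\qquad \rho_i-15\ge\frac{2\log(2^{10}m/k)}{(\alpha-12)^2}.$$
Draws from different blocks are independent. By (7), a given set fails with probability at most $(k/(2^{10}m))^{k'}$. There are at most $(3em/k)^{k'}$ sets, so the failure probability for a given $k$ is again at most $2^{-k'}$.

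Finally, $\sum_j2^{-n_j}+2\sum_{k>n_0/4}2^{-k/3}<1$. ∎

*Proof of Proposition 3.6.* Fix draws that satisfy Lemma 3.8, and restrict the graph to $[m]$. Charge each random edge to a vertex that drew it, and each other edge to its larger endpoint. Every vertex is charged at most $4a+3n_0+\sum_i\rho_i$ edges.

The numbers $\log n_i$ of the targets are distinct positive integers below $R+3$. Hence
$$\sum_i2\log(am/n_i)\le2\int_0^{R+3}(L+\alpha-u)\,du\le(R+3)(2L-R+2\alpha),$$
and so
$$\frac Em\le O(a+\alpha R)+\frac{(R+3)(2L-R+2\alpha)}{(\alpha-12)^2}.$$
We have $R\to\infty$, $\alpha=(1+o(1))\log(RL)$ and $a+\alpha R=o(RL/\ell^2)$. This gives the stated number of edges.

By Proposition 2.9, it remains to exclude a deficient pair $(Y,Z)$ with $\#Y+\#Z\le r+1$.

Suppose first that one of the sets contains a vertex of $V_0$. The other set then consists of children of that vertex, so it lies in $V_1$. It follows that every vertex of $Y$ is joined to every vertex of $Z$ by a directed edge. The largest vertex of $Y\cup Z$ then has the whole opposite set among its parents, which contradicts deficiency.

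So both sets avoid $V_0$. We may assume that $k=\#Z\le\#Y\le r$. Lemma 3.7 applies to $Y$, and in particular $k>n_0/4$. Also,
$$\#Y>\#\partial Z\ge\#\operatorname{pa}(Z)-k.\tag{8}$$
At least $k'$ vertices of $Z$ lie in one of the following three ranges of blocks.

*Blocks of size less than $2^9k$.* These have fewer than $2^{10}k$ vertices, so $Z$ has density at least $2^{-12}$ in one of them. By Lemma 3.7(2), $Y$ has density at least $1/32$ in a target. The earlier of these two blocks is a target. Lemma 3.8(1) gives a bidirected edge between $Y$ and $Z$.

*Blocks with sizes in $[2^9k,ak)$.* Apply (5), where $V_{j+1}$ is the first block of size at least $2^9k$. This gives $\#\operatorname{pa}(Z)\ge\min\{128k,ak/12\}=128k$. By (8), $\min\{\#Y,ak/128\}\ge64k$. By Lemma 3.7(3), the block whose size lies in $[4k,8k)$ has at most $2k$ vertices outside $Y$. By Lemma 3.8(2), $Z$ has more than $2k$ siblings there, so one of them is in $Y$.

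*Blocks of size at least $ak$.* Apply (5), where $V_{j+1}$ is the first such block. This gives $\#\operatorname{pa}(Z)\ge ak/12$. By (8), $\#Y\ge ak/128$, and hence $k\le128r/a$. By Lemma 3.7(3), every block of size less than $2^{-10}ak$ has at most $2k$ vertices outside $Y$. By Lemma 3.8(3), $Z$ has a sibling in $Y$.

Each case contradicts Definition 2.8. ∎

### 3.5. Proofs of Theorems 2.7 and 2.4 (the thresholds)

*Proof of Theorem 2.7(2) and (3).* Proposition 3.6 gives both upper bounds, because $\ell\le\log(RL)\le2\ell$. Proposition 3.4 gives the lower bound in (3), and also the one in (2) when $R\ge12\ell$. When $R<12\ell$, part (1) gives
$$f(m,r)\ge f(m,\lfloor r_0\rfloor)=\big(\tfrac25+o(1)\big)\,mL/\ell,$$
which is at least a constant multiple of $mRL/\ell^2$. ∎

*Proof of Theorem 2.4.* Proposition 3.6 with $r=m$ gives a bow-free path diagram with the stated number of edges.

For the lower bound, let $G$ be a mixed graph with no vanishing minor. We may assume that $E\le mL^2$. If $\#U\le m/L$, apply Proposition 3.4 with $r=m$.

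Otherwise, use Lemma 3.2(1) with $t=\#U$ and $Z=\{v\}$. It shows that every $v\in W$ has at least $\#U$ parents. Thus $\#W\le E/\#U\le L^3$, and $\#U=(1-o(1))m$. By (1), $\Sigma_{U,U}$ ranges over the model of the subgraph induced on $U$. That subgraph therefore has no vanishing minor, and Proposition 3.5 applied to it gives the bound. ∎

## 4. Conclusions and open problems

Theorems 2.4 and 2.7 give the range of sparsity in which trek separation must produce a constraint, and the order of the minor that can be guaranteed. Since $t$-separation finds every vanishing minor, the upper bounds apply to any method based on ranks of covariance submatrices. The results are asymptotic, and we have not optimized the numerical constants in the construction.

Our graphs are not ancestral, since a vertex may be a sibling of one of its ancestors. What is the edge threshold for ancestral graphs that need not be maximal, or for chain graphs? The lower bound in Theorem 2.4 applies to both classes, but we do not know whether it is sharp for either. It would also be useful to replace the random bidirected edges by an explicit construction.

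Finally, Proposition 2.5 shows that every path diagram with $d$ edges per vertex has a constraint on $O(d^2)$ variables, long after its last vanishing minor may have disappeared. A graphical rule that always writes down such a constraint, perhaps through the nested determinants of [6], would extend constraint-based inference past the threshold found here.
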